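\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}

\title{The FOCUS Regret Bound: A Counterexample and a Short, Sharp Repair}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The FOCUS optimizer of Liu, Liu and Gore comes with a theorem asserting $O(\sqrt T)$ regret in online convex optimization. We cannot give a simpler proof of that theorem at full strength, because it is false. For every admissible choice of hyperparameters, two alternating linear losses in one dimension produce linear regret while all the hypotheses hold. We prove a corrected bound with one summation by parts. It contains a variation term whose coefficient is optimal, and it gives the original inequality under the monotonicity that the original proof uses tacitly. We also show that the worst long-run mean regret of FOCUS on a cube is exactly half the trivial bound. Finally, the same short argument proves the original inequality in expectation, with its constants unchanged, for a projected variant with a randomized sign.
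\end{abstract}

\section{Introduction}\label{sec:intro}

Optimizers that keep only the sign of a smoothed gradient are serious competitors to Adam in language model training. FOCUS \citep{liu2025focus} is one of them. It combines Signum \citep{bernstein2018} with a pull toward a moving average of past parameters, and its authors report good stability and speed on GPT-2.

The theoretical support for FOCUS is Theorem 4.2 of that paper, a regret bound of order $\sqrt T$ for convex losses with bounded gradients. Our goal was a simpler proof of this theorem. \textbf{The theorem is false as stated, so it has no proof.} Each positive result below therefore changes the bound, adds a hypothesis, or changes the algorithm, and we say which.

We begin in Section~\ref{sec:picture} with a picture of the failure and make it quantitative with a toy model in Section~\ref{sec:toy}. Section~\ref{sec:focus} recalls the full optimizer. Section~\ref{sec:theory} states the counterexample and the repairs, Section~\ref{sec:relate} credits the earlier ideas behind them, and Section~\ref{sec:discuss} discusses their scope. The proofs are in Appendix~\ref{app:theory} and use no result from the cited papers.

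The note offers a \textbf{disproof} that covers all hyperparameters and a \textbf{corrected theorem} with a short proof. The simplification is to treat momentum and attraction together as one summable error in the gradient before expanding any square. What remains is the usual calculation for gradient descent.

\section{Methods}\label{sec:method}

\subsection{Picture of the failure}\label{sec:picture}

Regret depends on the sizes of the gradients, while a sign step ignores them. A strong push to the left followed by a weak push to the right leaves the optimizer almost where it started. The sum of the two losses, however, favors the left. If the pair is repeated, the optimizer stalls and keeps losing to a fixed point on its left.

\subsection{Toy model}\label{sec:toy}

Consider the losses
\begin{align}
L_t(\theta)=\begin{cases}2\theta,& t\text{ odd},\\ -\theta,& t\text{ even},\end{cases}
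\label{eq:toy}
\end{align}
on the interval $[-2,0]$. Run $\theta_{t+1}=\theta_t-\sign(L_t'(\theta_t))/\sqrt t$ from $\theta_1=0$. The iterates are the partial sums of $-1+1/\sqrt2-1/\sqrt3+\cdots$, so they stay in $[-1,0]$. Compare with the point $-2$ and write $x_t=\theta_t+2\ge1$. For odd $t$ we have $x_{t+1}\le x_t$, so rounds $t$ and $t+1$ together cost $2x_t-x_{t+1}\ge x_t\ge1$ more than the comparator. The regret after an even number $T$ of rounds is thus at least $T/2$.

\subsection{FOCUS optimizer}\label{sec:focus}

Fix hyperparameters $\eta>0$, $\gamma\in\mathbb R$ and $\beta_1,\beta_2,\lambda_\beta,\lambda_\gamma\in[0,1)$. The schedules in the theorem of \citet{liu2025focus} are
\[
\eta_t=\eta/\sqrt t,\qquad \beta_{1,t}=\beta_1\lambda_\beta^t,\qquad \gamma_t=\gamma\lambda_\gamma^t .
\]
With $g_t=\nabla L_t(\theta_t)$ and $m_0=0$, FOCUS computes
\begin{align}
m_t&=\beta_{1,t}m_{t-1}+(1-\beta_{1,t})g_t, & s_t&=\sign(m_t),\nonumber\\
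\hat\theta_t&=\frac{1-\beta_2}{1-\beta_2^t}\sum_{k=1}^t\beta_2^{t-k}\theta_k, & a_t&=\sign(\theta_t-\hat\theta_t),\label{eq:focus}\\
u_t&=s_t+\gamma_ta_t, & \theta_{t+1}&=\theta_t-\eta_tu_t.\nonumber
\end{align}
Signs act on each coordinate, and $\sign(0)=0$. This is the update analyzed in Appendix C of that paper, which has neither weight decay nor projection. The toy model is the case $\beta_1=\gamma=0$, $\eta=1$.

\section{Convergence analysis}\label{sec:theory}

\begin{definition}[Admissible Run]\label{def:run}
Let $\F\subset\mathbb R^d$ be convex, with diameter at most $D_\infty$ in the maximum norm and at most $D$ in the Euclidean norm, and let $G_\infty>0$. A run is \emph{admissible} if, in every round, $L_t$ is convex and differentiable, $\theta_t\in\F$, and $\|g_t\|_\infty\le G_\infty$. Its regret is
\[
R(T)=\sup_{\theta^*\in\F}\sum_{t=1}^T\,[L_t(\theta_t)-L_t(\theta^*)].
\]
\end{definition}

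We use the abbreviations
\begin{gather*}
K=\frac{G_\infty}{1-\beta_1},\qquad
\Lambda=\sum_{t\ge1}(\beta_{1,t}+|\gamma_t|)=\frac{\beta_1\lambda_\beta}{1-\lambda_\beta}+\frac{|\gamma|\lambda_\gamma}{1-\lambda_\gamma},\\
C(T)=Kd\,\big[\eta(1+|\gamma|)^2\sqrt T+D_\infty\Lambda\big].
\end{gather*}
In this notation, Theorem 4.2 of \citet{liu2025focus} claims that every admissible run satisfies $R(T)\le B(T)$, where
\begin{align}
B(T)=\frac{K\,(D^2+dD_\infty^2\sqrt T)}{2\eta}+C(T).
\label{eq:claim}
\end{align}
The toy model is admissible with $G_\infty=D=D_\infty=2$, which gives $B(T)=4+6\sqrt T$. Hence
\[
R(196)\ge98>88=B(196),
\]
and the claim fails. No setting of momentum or attraction rescues it.

\begin{theorem}[Linear Regret]\label{thm:false}
For all hyperparameters and every $\theta_1\in\mathbb R$, there is a compact interval $\F$ on which the run of FOCUS with the losses \eqref{eq:toy} is admissible and $R(T)/T$ converges to a positive number.
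\end{theorem}

The iterates never leave $\F$, so adding a projection would change nothing.

The error in the original proof is in its estimate of the first of four sums. After summing by parts, it bounds
\[
\sum_{t}(\theta_{t,i}-\theta_i^*)^2\Big(\frac{|m_{t,i}|}{\eta_t}-\frac{|m_{t-1,i}|}{\eta_{t-1}}\Big)
\]
by replacing each square with $D_\infty^2$ and telescoping. This requires the differences to be nonnegative. In the toy model they are negative in every even round.

A valid bound has to pay for each increase separately. Put $z_t=m_t/(1-\beta_{1,t})$ and $y_+=\max(y,0)$, and define
\[
V(T)=\sum_{i=1}^d\sum_{t=1}^T\big(\sqrt t\,|z_{t,i}|-\sqrt{t-1}\,|z_{t-1,i}|\big)_+ .
\]
The next theorem keeps the original algorithm and hypotheses, and changes only the first term of \eqref{eq:claim}.

\begin{theorem}[Corrected Regret Bound]\label{thm:main}
Every admissible run of FOCUS satisfies
\begin{align}
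R(T)\le\frac{D_\infty^2}{2\eta}\,V(T)+C(T).
\label{eq:main}
\end{align}
If in addition $|m_{t,i}|/\eta_t$ is nondecreasing in $t$ for each $i$, then $V(T)\le Kd\sqrt T$. In that case $R(T)\le B(T)$, even with the term $D^2$ removed from \eqref{eq:claim}.
\end{theorem}

A single family of examples shows that \eqref{eq:main} is sharp and determines how badly FOCUS can do.

\begin{theorem}[Worst Case]\label{thm:sharp}
Fix any hyperparameters. Every admissible run of FOCUS satisfies
\begin{align}
R(T)\le\tfrac12\,dG_\infty D_\infty T+2B(T).
\label{eq:half}
\end{align}
Conversely, let $\F=[0,D_\infty]^d$, $\theta_1\in\F$, $0<p<q<D_\infty$ and $0<\rho<1$. There is an infinite admissible run with linear losses such that
\begin{align}
\liminf_{T\to\infty}\frac{R(T)}T\ge d(1-\rho)G_\infty\,\frac{p+q}{4},
\qquad
\lim_{T\to\infty}\frac{V(T)}T=d(1-\rho)G_\infty\,\frac{\eta}{2(q-p)}.
\label{eq:sharp}
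\end{align}
\end{theorem}

Letting $p,q\to D_\infty$ and $\rho\to0$ shows that the constant $\frac12$ in \eqref{eq:half} is optimal. For comparison, any sequence of points in $\F$ with gradients bounded by $G_\infty$ has regret at most $dG_\infty D_\infty T$. Equation \eqref{eq:sharp} also gives $\liminf R(T)/V(T)\ge(q^2-p^2)/(2\eta)$ and $C(T)=o(V(T))$. Letting $p\to0$ and $q\to D_\infty$ shows that the coefficient $D_\infty^2/(2\eta)$ in \eqref{eq:main} is optimal too.

To obtain $B(T)$ for arbitrary losses, one must therefore change the algorithm. The randomized sign of \citet{chzhen2023} is enough, together with a projection that keeps the iterates feasible.

\begin{theorem}[Original Bound with a Randomized Sign]\label{thm:random}
Let $\F$ be as in Definition~\ref{def:run} and closed, and let $\theta_1\in\F$. Let the losses be convex, differentiable and fixed in advance, with $\|\nabla L_t\|_\infty\le G_\infty$ on $\F$. In \eqref{eq:focus}, use
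\[
s_t=\sign(m_t+G_\infty\xi_t),\qquad \theta_{t+1}=\Pi_\F(\theta_t-\eta_tu_t),
\]
where the $\xi_t$ are independent and uniform on $[-1,1]^d$, and $\Pi_\F$ is the Euclidean projection. Then $\E R(T)\le B(T)$.
\end{theorem}

\section{Related works}\label{sec:relate}

{\bf Counterexamples} That plain sign descent can fail on convex problems is known. \citet{karimireddy2019} give examples with unequal slopes, and with a fixed nonsmooth loss and arbitrary step sizes. \citet{reddi2018} found the same invalid telescoping step in the analysis of Adam \citep{kingma2015}, and refuted that theorem with periodic linear losses. \citet{heilman2026} extend their result to projected Adam with all decay parameters, which includes projected sign descent. These are the closest works to ours, and the case $\beta_1=\gamma=0$ of the disproof is essentially theirs. Theorem~\ref{thm:false} adapts their unequal slopes to all FOCUS hyperparameters, with a period of two so that no projection is needed. We know of no earlier correction of the FOCUS theorem, and no earlier statement of the constants in Theorem~\ref{thm:sharp}.

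\medskip\noindent
{\bf Regret analyses} Lemma~\ref{lem:descent} is the calculation of \citet{zinkevich2003} with weights that need not be monotone. Paying for the variation of inverse step sizes is a familiar device, used recently by \citet{zhang2026}. \citet{phuong2019} observed, for AMSGrad, that $1/(1-\beta_{1,t})$ cannot be replaced by $1/(1-\beta_1)$ in front of a term of unknown sign. The FOCUS proof makes this replacement too. That second gap is harmless, and Lemma~\ref{lem:increase} avoids it without loss in the constants.

\medskip\noindent
{\bf Repairs of sign methods} \citet{karimireddy2019} restore convergence by error feedback. \citet{chzhen2023} add uniform noise inside the sign and note that their argument applies online and with projections. \citet{yu2026} make the noise level adaptive. Theorem~\ref{thm:random} uses the idea of Chzhen and Schechtman. Our part is only to carry the momentum and attraction terms through with the constants of \eqref{eq:claim}.

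\section{Discussion}\label{sec:discuss}

Under geometric schedules, momentum and attraction fade so quickly that FOCUS behaves in the long run like plain sign descent. This is why one error term can absorb both in the proof. It is also why neither can prevent the stall of Section~\ref{sec:picture}.

These results concern the worst-case guarantee only. The GPT-2 experiments of \citet{liu2025focus} use constant momentum and attraction, weight decay and a cosine schedule, and nothing here contradicts them. Our examples suggest that a guarantee for that setting will need assumptions on the gradient noise beyond boundedness.

\appendix

\section{Convergence proofs}\label{app:theory}

The momentum is a convex combination of $0,g_1,\dots,g_t$, so $\|m_t\|_\infty\le G_\infty$. Since $z_t=g_t+\beta_{1,t}m_{t-1}/(1-\beta_{1,t})$ and $\beta_{1,t}\le\beta_1$, we have
\begin{align}
\sign(z_t)=\sign(m_t),\qquad \|z_t\|_\infty\le K,\qquad \|z_t-g_t\|_\infty\le K\beta_{1,t}.
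\label{eq:z}
\end{align}
In each upper bound we fix $\theta^*\in\F$ and put $x_t=\theta_t-\theta^*$. Convexity gives $L_t(\theta_t)-L_t(\theta^*)\le\langle g_t,x_t\rangle$, so it suffices to bound $\sum_t\langle g_t,x_t\rangle$. Unmarked sums over $t$ run from $1$ to $T$.

\begin{lemma}[Weighted descent]\label{lem:descent}
Suppose that vectors $x_t,u_t\in\mathbb R^n$ and scalars $w_t\in[0,K]$ satisfy, for $1\le t\le T$,
\[
\|x_t\|_\infty\le D_\infty,\qquad \|u_t\|_\infty\le1+|\gamma|,\qquad \|x_{t+1}\|_2\le\|x_t-\eta_tu_t\|_2 .
\]
With $b_0=0$ and $b_t=\sqrt t\,w_t$,
\[
\sum_t w_t\langle u_t,x_t\rangle\le \frac{nD_\infty^2}{2\eta}\sum_t(b_t-b_{t-1})_+ + nK\eta(1+|\gamma|)^2\sqrt T .
\]
\end{lemma}

\begin{proof}
Squaring the last hypothesis and multiplying by $w_t/(2\eta_t)$ gives
\[
w_t\langle u_t,x_t\rangle\le\frac{b_t}{2\eta}\big(\|x_t\|_2^2-\|x_{t+1}\|_2^2\big)+\frac{nK\eta(1+|\gamma|)^2}{2\sqrt t}.
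\]
Sum over $t$, using $\sum_t t^{-1/2}\le2\sqrt T$ and
\[
\sum_t b_t\big(\|x_t\|_2^2-\|x_{t+1}\|_2^2\big)
=\sum_t(b_t-b_{t-1})\|x_t\|_2^2-b_T\|x_{T+1}\|_2^2
\le nD_\infty^2\sum_t(b_t-b_{t-1})_+ .\qedhere
\]
\end{proof}

\begin{lemma}[Monotone weights]\label{lem:increase}
If $0=c_0\le c_1\le\dots\le c_T\le G_\infty\sqrt T$ and $b_t=c_t/(1-\beta_{1,t})$, then $\sum_t(b_t-b_{t-1})_+\le K\sqrt T$.
\end{lemma}

\begin{proof}
Since $\beta_{1,t}\le\beta_{1,t-1}$, we have $b_t-b_{t-1}\le(c_t-c_{t-1})/(1-\beta_{1,t})\le(c_t-c_{t-1})/(1-\beta_1)$. The last expression is nonnegative and telescopes.
\end{proof}

\subsection{The counterexample}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
By \eqref{eq:z}, $z_t-g_t\to0$, so $s_t=(-1)^{t+1}$ for all large $t$. The series $\sum_{t\ge1}\eta_ts_t$ converges by the alternating series test, and $\sum_{t\ge1}\eta_t\gamma_ta_t$ converges absolutely. Hence $\theta_t$ tends to a limit $\theta_\infty$. The iterates do not depend on $\F$, so we may take $\F=[\theta_\infty-r,\theta_\infty+r]$ with $r>0$ large enough to contain them all. The sum $\sum_tg_t=T/2+O(1)$ is positive, so the best comparator is $\theta_\infty-r$. Therefore
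\[
R(T)=r\sum_tg_t+\sum_tg_t(\theta_t-\theta_\infty)=\frac{rT}{2}+o(T).\qedhere
\]
\end{proof}

\subsection{The two repairs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a coordinate and drop its index. Take $w_t=|z_t|$, so that $w_tu_t=z_t+w_t\gamma_ta_t$. By \eqref{eq:z}, $|g_t-w_tu_t|\le K(\beta_{1,t}+|\gamma_t|)$, and so
\[
\sum_tg_tx_t\le\sum_tw_tu_tx_t+KD_\infty\Lambda .
\]
Apply Lemma~\ref{lem:descent} with $n=1$ and add over the coordinates to get \eqref{eq:main}. Under the additional hypothesis, Lemma~\ref{lem:increase} with $c_t=\sqrt t\,|m_{t,i}|$ gives $V(T)\le Kd\sqrt T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\theta^*$ minimize $\sum_tL_t$ on the compact set $\F$. This point is not random. Write $\E_t$ for expectation given $\xi_1,\dots,\xi_{t-1}$, which determine $x_t$, $g_t$, $m_t$ and $a_t$. Conditionally, $s_{t,i}=\pm1$ with probabilities $(1\pm m_{t,i}/G_\infty)/2$, so $\E_ts_t=m_t/G_\infty$. Take $w_t=G_\infty/(1-\beta_{1,t})$, so that $w_t\E_tu_t=z_t+w_t\gamma_ta_t$. By \eqref{eq:z},
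\[
\E\sum_t\langle g_t,x_t\rangle\le\E\sum_tw_t\langle u_t,x_t\rangle+KdD_\infty\Lambda .
\]
Projection does not increase the Euclidean distance to $\theta^*$, so Lemma~\ref{lem:descent} with $n=d$ applies to every realization. Lemma~\ref{lem:increase} with $c_t=G_\infty\sqrt t$ then gives $\E R(T)\le KdD_\infty^2\sqrt T/(2\eta)+C(T)\le B(T)$.
\end{proof}

\subsection{The worst case}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Write $G=G_\infty$.

\emph{Upper bound.} We have $\|m_t-\frac G2s_t\|_\infty\le\frac G2$ and $\|g_t-m_t\|_\infty=\beta_{1,t}\|g_t-m_{t-1}\|_\infty\le2G\beta_{1,t}$. Hence $\|g_t-\frac G2u_t\|_\infty\le\frac G2+2G(\beta_{1,t}+|\gamma_t|)$, and
\[
\sum_t\langle g_t,x_t\rangle\le\tfrac12dGD_\infty T+2dGD_\infty\Lambda+\sum_t\tfrac G2\langle u_t,x_t\rangle .
\]
By Lemma~\ref{lem:descent} with $n=d$ and $w_t=G/2$, the last sum is at most $dGD_\infty^2\sqrt T/(4\eta)+dK\eta(1+|\gamma|)^2\sqrt T$. Since $G\le K$, this proves \eqref{eq:half}.

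\emph{Construction.} For linear losses on a cube, the coordinates evolve separately, and both $R$ and $V$ add over coordinates. We may thus assume $d=1$. Choose $N$ so that, for all $t\ge N$,
\[
K\beta_{1,t}<\rho G,\qquad |\gamma_t|\le\tfrac12,\qquad 2\eta_t<\min(p,D_\infty-q).
\]
Let $L_t(\theta)=g_t\theta$, with $g_t=0$ for $t<N$. In these first rounds $m_t=0$ and $\hat\theta_t=\theta_t$, so the iterate stays at $\theta_1$. For $t\ge N$, set
\[
g_t=\begin{cases}G,&\theta_t\ge q,\\ -\rho G,&\theta_t\le p,\\ g_{t-1},&p<\theta_t<q,\end{cases}
\]
except that $g_N=G$ in the third case. FOCUS is deterministic, so this rule defines a sequence of losses that can be fixed in advance.

For $t\ge N$, \eqref{eq:z} gives $s_t=\sign(g_t)$. Step $t$ therefore has direction $-\sign(g_t)$. Its length lies in $[\eta_t/2,3\eta_t/2]$ and equals $(1+o(1))\eta_t$. Downward steps start above $p$ and upward steps start below $q$, so the iterates stay in $\F$. As $\sum_{t\ge1}\eta_t=\infty$, they sweep back and forth forever, with turning points tending to $p$ and $q$.

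\emph{One cycle.} A cycle starts at a time $\tau$ when the gradient switches from $-\rho G$ to $G$, and ends just before the next such switch. It consists of a downward leg and an upward leg, of total length at most $2D_\infty$. The steps between times $\tau$ and $2\tau$ each have length at least $\eta_{2\tau}/2$, and $\tau\eta_{2\tau}\to\infty$. For large $\tau$, the cycle thus ends before time $2\tau$ and has at most $4D_\infty/\eta_{2\tau}=O(\sqrt\tau)$ steps. All of its steps then have length $(1+o(1))\eta_\tau$, uniformly as $\tau\to\infty$. Consequently each leg has $(1+o(1))\ell$ steps, where $\ell=(q-p)\sqrt\tau/\eta$, and the mean of $\theta_t$ over each leg is $(p+q)/2+o(1)$. The cycle contributes
\begin{align}
(1+o(1))\,(1-\rho)G\,\ell\,\frac{p+q}2
\label{eq:cycleR}
\end{align}
to $\sum_tg_t\theta_t$. This sum is the regret against $0$, so it is at most $R(T)$.

By \eqref{eq:z}, replacing $z_t$ with $g_t$ in $V(T)$ changes it by at most $2K\sum_{t\ge1}\sqrt t\,\beta_{1,t}<\infty$. The sequence $\sqrt t\,|g_t|$ rises by $(1-\rho)G\sqrt\tau+o(1)$ at time $\tau$. Each of its other increments in the cycle is at most $G(\sqrt t-\sqrt{t-1})$, and these bounds sum to $O(1)$. After the replacement, the cycle therefore contributes
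\begin{align}
(1+o(1))\,(1-\rho)G\sqrt\tau
\label{eq:cycleV}
\end{align}
to $V(T)$.

\emph{Averaging.} Dividing \eqref{eq:cycleR} and \eqref{eq:cycleV} by the number of steps in the cycle, $(2+o(1))\ell$, gives the two rates in \eqref{eq:sharp}. The rounds before the first cycle and those in the last unfinished cycle contribute $O(\sqrt T)$ to the time and to both sums. This proves \eqref{eq:sharp}.
\end{proof}

\end{document}
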